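# No Almost Contractive Galerkin Projections in Sobolev Spaces $W^{m,p}$, $p\ne2$, on Lipschitz Domains of Dimension at Least Two

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, $d\ge2$, $m\ge1$, $1<p<\infty$, $p\ne2$, and let $W^{m,p}(\Omega)$ carry its usual norm $(\sum_{|\beta|\le m}\|D^\beta u\|_p^p)^{1/p}$. We prove that there is $\eta>0$ such that $\liminf\|P_n\|\ge1+\eta$ for every sequence of finite-rank projections converging pointwise to the identity. Thus these spaces fail the metric $\pi$-property and have no monotone basis. The restrictions $d\ge2$ and $p\ne2$ are both necessary. As a consequence, for every choice of such projections and of regularization parameters tending to zero, there is a strict contraction whose regularized Galerkin equations have an unbounded sequence of solutions.

**Mathematics Subject Classification:** 46B28, 46E35, 47H06, 65J15

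**Keywords:** Accretive operators, Galerkin approximation, Sobolev space, contractive projection, metric $\pi$-property, regularization

## 1. Introduction

Throughout, $E$ is a real, separable, uniformly convex and uniformly smooth Banach space. Its normalized duality mapping is $j$ and its modulus of smoothness is $\rho_E$.

**Definition 1.1.** A mapping $T:E\to E$ is *nonexpansive* if its Lipschitz constant is at most $1$, and a *strict contraction* if this constant is less than $1$. A mapping $A$ is *accretive* if $\langle Ax-Ay,j(x-y)\rangle\ge0$ for all $x,y$.

**Definition 1.2.** A *projection scheme* is a sequence of bounded linear projections $P_n$ of $E$ onto finite-dimensional subspaces $E_n$ such that $P_nx\to x$ for every $x$. It is *contractive* if $\|P_n\|=1$, and *almost contractive* if $\|P_n\|\to1$. The space $E$ has the *metric $\pi$-property* if it has an almost contractive scheme.

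The $E_n$ need not be nested and the $P_n$ need not commute. See [7] for the related approximation properties.

**Definition 1.3.** For a bounded Lipschitz domain $\Omega\subset\mathbb R^d$, an integer $m\ge1$ and $1<p<\infty$, the Sobolev space $W^{m,p}(\Omega)$ is normed by

$$\|u\|^p=\sum_{|\beta|\le m}\int_\Omega|D^\beta u|^p\,dx.\tag{1.1}$$

Consider the problem of finding a point of the common fixed point set $\mathcal F\ne\emptyset$ of nonexpansive mappings $T_1,\dots,T_N:E\to E$. Buong [5] approximated it by the regularized Galerkin equations

$$\sum_{i=1}^N(z-P_nT_iz)+\alpha_nz=0,\qquad z\in E_n.\tag{1.2}$$

Buong and Tuyen [6] based a finite-dimensional inertial proximal point algorithm on the following result, in which we make the normalization of $P_n$ explicit.

**Theorem 1.1** ([5]; see [6, Theorem 1.3]). *Let $\{P_n\}$ be a contractive scheme with $E_n\subset E_{n+1}$, and let $\alpha_n>0$. Then (1.2) has exactly one solution $z_n$. Suppose also that each $T_i$ has a Lipschitz derivative, $\alpha_n\to0$, $\alpha_{n+1}/\alpha_n\to1$, and $\|y-P_ny\|=o(\alpha_n)$ for $y\in\mathcal F$. Then $z_n$ converges to a point of $\mathcal F$.*

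Norm-one projections are a classical hypothesis in the Galerkin theory of accretive operators [4], [12], [18]. Equation (1.2) is the fixed point equation of $(N+\alpha_n)^{-1}\sum_iP_nT_i$, for which the available Lipschitz bound is $N\|P_n\|/(N+\alpha_n)$. To keep this bound below $1$ as $\alpha_n\to0$, one needs at least an almost contractive scheme. Passing to an equivalent norm does not help, because it changes the class of nonexpansive mappings.

The non-Hilbert spaces named in [6] are $\ell^p$, $L^p$ and the Sobolev spaces. In $\ell^p$ and $L^p$, conditional expectations give contractive schemes; see [11] for further positive examples. Sobolev spaces on cubes have Schauder bases [8], and bounded approximation is known for certain irregular domains as well [15]. These results do not give projections of norm close to $1$.

On the negative side, Enflo [9] constructed a space whose basis constants are bounded away from $1$. Contractive projections were classified on $L^p$ by Ando [1], and on the Hardy spaces by Fu, Guo and Li [10]; see also the survey [13]. We know of no earlier result deciding whether Sobolev spaces on a square or a ball have contractive or almost contractive schemes.

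In this paper we settle the question for all spaces in Definition 1.3:

*$W^{m,p}(\Omega)$ has the metric $\pi$-property if and only if $p=2$ or $d=1$.*

In the remaining cases, both conclusions of Theorem 1.1 can fail for a strict contraction, whichever scheme is chosen (Theorem 2.9). They are restored if the projections are replaced by finite-rank contractions that need not be idempotent (Proposition 2.10).

The idea of the proof is as follows. Suppose $\|P_n\|\to1$. The $P_n$ almost reproduce coarse wave packets and almost annihilate very fine ones. Near each point there is therefore a first scale at which packets lose a small fraction $\delta$ of their energy. Since $p\ne2$, $P_n$ acts on each top-order derivative like a conditional expectation, as far as low moments are concerned. This forces it to preserve directions of oscillation, up to coordinate reflections. Since $d\ge2$, a packet at the critical scale is a product of two coarser packets oscillating in other directions. We deduce that the average loss is only $O(\delta^{1+1/(4d)})$, a contradiction.

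Some ingredients are borrowed. The use of the duality mapping goes back to Ando [1]. The Fourier argument in Lemma 2.2 is that of the Plotkin–Rudin equimeasurability theorem [16]. Lemma 2.3 is in the spirit of Tartar's H-measures [17]. Averaging over random splittings of a frequency is modelled on the linearity test of Blum, Luby and Rubinfeld [3].

## 2. Main results

We first prove six lemmas under the following hypothesis, which Theorem 2.7 will refute.

**(H)** $E=W^{m,p}(\Omega)$, $d\ge2$, $p\ne2$, and $\{P_n\}$ is an almost contractive scheme.

Most objects below depend on $n$. We suppress this index, and unspecified limits are taken as $n\to\infty$. The letters $\mu,\nu$ denote multi-indices of order exactly $m$. Random variables are defined on a sufficiently rich probability space $\Theta$. We put

$$X=L^p(\Theta;E),\qquad \iint=\mathbb E\int dx,\qquad \varphi(t)=|t|^{p-1}\operatorname{sgn}t.$$

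**Lemma 2.1.** *Let $v,h$ be bounded sequences in $X$ with $P_nv=v$ and $P_nh=0$. Then $h\to0$ in $L^p(\Theta;W^{m-1,p})$, and*

$$\sum_\mu\iint\varphi(D^\mu v)D^\mu h\to0,\tag{2.1}$$

$$\iint[\varphi(s+D^\mu v)-\varphi(D^\mu v)]D^\mu h\to0\quad\text{for all }s\in\mathbb R\text{ and all }\mu.\tag{2.2}$$

*Proof.* For unit vectors $v\in E_n$, $h\in\ker P_n$ and $t>0$,

$$\|P_n\|^{-1}\le\|v\pm th\|\le1\pm t\langle h,j(v)\rangle+2\rho_E(t).$$

By uniform smoothness there are $\eta_n\to0$ such that

$$\Big|\sum_{|\beta|\le m}\int\varphi(D^\beta v)D^\beta h\Big|\le\eta_n\|v\|^{p-1}\|h\|\qquad(v\in E_n,\ h\in\ker P_n).$$

If $h_\infty$ is a weak cluster point of a bounded sequence $h_n\in\ker P_n$, the choice $v=P_nh_\infty$ gives $h_\infty=0$. By Rellich's theorem, the $W^{m-1,p}$-norm tends to zero uniformly on the unit ball of $\ker P_n$. This gives the first assertion and, after taking expectations, (2.1).

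The map $\varphi:L^p\to L^{p'}$ is uniformly continuous on bounded sets. Hence (2.2) follows by applying (2.1) to $v+P_n(sx^\mu/\mu!)$ and to $v$, and subtracting. ∎

We now allow complex functions, extending $P_n$ by linearity. Put $q=p$ if $p\ge4$, and $q=6$ if $p<4$.

A *field* is a sequence of tuples $f=(f^\mu)_\mu$ that is bounded in $L^q(\Theta\times\Omega)$. Fields are extended by zero outside $\Omega$. A field $f$ *represents* a bounded sequence $u$ in $X$ if $f^\mu-D^\mu u\to0$ in $L^p$ for all $\mu$. Let $\mathcal Y$ be the space of fields representing a sequence with $P_nu=u$, and $\mathcal Z$ the space of fields representing one with $P_nu=0$. Both are closed under complex conjugation.

**Lemma 2.2.** *(i) Let $y_1,y_2,y_3\in\mathcal Y$, $z\in\mathcal Z$ and $\omega\in C^\infty(\mathbb R^d)$. Then*

$$\iint\omega\,y_1^\mu z^\mu\to0\quad\text{for each }\mu,\tag{2.3}$$

$$\iint y_1^\mu y_2^\mu z^\mu\to0\quad\text{for each }\mu,\tag{2.4}$$

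$$\sum_\mu\iint y_1^\mu y_2^\mu y_3^\mu z^\mu\to0.\tag{2.5}$$

*(ii) If a field $f$ represents $u$, then some field $y$ represents $P_nu$. In particular $f=y+z$ with $y\in\mathcal Y$ and $z\in\mathcal Z$.*

*Proof.* We may assume that all functions are real.

Suppose first that $p$ is not an even integer. Let $v,h$ be as in Lemma 2.1. Let $(Y,Z)$ be a subsequential limit in distribution of $(D^\mu v,D^\mu h)$, for the normalized measure on $\Theta\times\Omega$. We claim that

$$\mathbb E(Z\mid Y)=0.\tag{2.6}$$

Since $\varphi(s+t)-\varphi(t)=o(|t|^{p-1})$ as $|t|\to\infty$, the integrands in (2.2) are uniformly integrable. So $\mathbb E\,\varphi(s+Y)Z$ does not depend on $s$.

Away from the origin,

$$\hat\varphi(\zeta)=-2\mathrm i\,\Gamma(p)\sin(\pi p/2)\,|\zeta|^{-p}\operatorname{sgn}\zeta\ne0.$$

Hence every $F$ with $\hat F\in C_c^\infty(\mathbb R\setminus\{0\})$ has the form $\int\varphi(s+\cdot)k(s)\,ds$, where $k$ is a Schwartz function of integral zero. Thus $\mathbb E\,F(Y)Z=0$. It follows that $\mathbb E\,e^{\mathrm i\zeta Y}Z=0$ for $\zeta\ne0$, and by continuity for all $\zeta$. This proves (2.6).

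(i) A smooth $\omega$ equals $D^\mu w$ for some smooth $w$, and $(D^\nu w)_\nu\in\mathcal Y$. So (2.3) is a case of (2.4). By polarization we may take $y_1=y_2=y_3=y$.

If $p$ is not even, then $q>4$, so $(y^\mu)^kz^\mu$ is uniformly integrable for $k\le3$. By (2.6) its integral tends to zero.

If $p$ is even, the left side of (2.2) is a polynomial in $s$. Its coefficients give $\iint(y^\mu)^kz^\mu\to0$ for $k\le p-2$. This leaves only (2.5) for $p=4$, which is (2.1).

(ii) For $p\ge4$ take $y^\mu=D^\mu P_nu$. For $p<4$ put $v=P_nu$ and $h=u-v$. Pass to any subsequence along which each pair $(D^\mu v,D^\mu h)$ has a limit $(Y_\mu,Z_\mu)$ in distribution. By (2.6), $\|Y_\mu\|_q\le\|Y_\mu+Z_\mu\|_q$, which is controlled by the $L^q$-bound of $f$. The products $\varphi(D^\mu v)f^\mu$ are uniformly integrable because $q>p$. So (2.1) and (2.6) give

$$\lim\sum_\mu\iint|D^\mu v|^p=\lim\sum_\mu\iint\varphi(D^\mu v)f^\mu=|\Omega|\sum_\mu\mathbb E|Y_\mu|^p.$$

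Consequently $|D^\mu v|^p$ is uniformly integrable along every such subsequence, and hence along the whole sequence. Moreover, the truncation of $D^\mu v$ at any fixed level has $\limsup$ of its $L^q$-norm bounded independently of the level. Let $y^\mu$ be the truncation at a level tending to infinity sufficiently slowly. ∎

Call a field *oscillating* if it represents a sequence $u$ that tends to zero in $L^p$ and is supported in one compact subset of $\Omega$. For $\zeta\ne0$ put

$$[\zeta]=(|\zeta_1|,\dots,|\zeta_d|)/|\zeta|.$$

**Lemma 2.3.** *Let $f$ be oscillating, and let $f=y+z$ as in Lemma 2.2(ii). Let $\xi$ be a random point of a compact set, let $\psi$ be a real continuous function of $(\xi,[\zeta])$, and let $\psi(D)$ be the corresponding Fourier multiplier. Then, with norms in $L^2(\Theta\times\mathbb R^d)$,*

$$\|\psi(D)z\|^2\le\|\psi(D)f\|^2+o(1).$$

*Proof.* Write $f\sim g$ if $f-g\to0$ in $L^2(\Theta\times\mathbb R^d)$. For sequences bounded in $L^q$, it suffices to check convergence in $L^r$, where $r=\min(p,2)$. Put $(f,g)_\nu=\iint f^\nu\overline{g^\nu}$ and $(f,g)=\sum_\nu(f,g)_\nu$.

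Let $\mathcal O$ consist of the sequences equivalent to an oscillating field. Let $\mathcal O_Y$ and $\mathcal O_Z$ consist of the members of $\mathcal O$ equivalent to a field in $\mathcal Y$ and in $\mathcal Z$, respectively. By (2.3), these two spaces are asymptotically orthogonal for every form $(\cdot,\cdot)_\nu$.

Let the oscillating field $f$ represent $u$, and choose $\omega\in C_c^\infty(\Omega)$ equal to $1$ near the compact set supporting $u$. By interpolation and Lemma 2.1, the derivatives of $u$ and $P_nu$ of order less than $m$ tend to zero in $L^p$. Hence $\omega y$ represents $\omega P_nu$ and is oscillating. Since $(1-\omega)f\sim0$, (2.3) with the weight $(1-\omega)^2$ gives $(1-\omega)y\sim0$. Thus $y\in\mathcal O_Y$, $z\in\mathcal O_Z$, and $\mathcal O=\mathcal O_Y+\mathcal O_Z$.

Put

$$b_{\mu\nu}(\zeta)=\zeta^{\mu+\nu}\Big/\sum_{|\beta|=m}\zeta^{2\beta},\qquad B_\nu=b_{\nu\nu}(D).$$

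These multipliers are bounded on $L^r$, $L^p$ and $L^q$ by Mikhlin's theorem. The field $\omega B_\nu f$ represents $\omega B_\nu u$. Also $(1-\omega)B_\nu f\sim0$, because $u\to0$ and the kernel of $B_\nu D^\mu$ is $O(|x|^{-d-m})$ away from the origin. Hence $B_\nu\mathcal O\subset\mathcal O$.

For $f,g\in\mathcal O$ we have

$$B_\nu f^\mu\sim b_{\mu\nu}(D)f^\nu,\qquad\sum_\mu b_{\mu\nu}(D)g^\mu\sim g^\nu,$$

since these are identities for actual derivatives. Therefore $(B_\nu f,g)=(f,g)_\nu+o(1)$.

Now let $y_0\in\mathcal O_Y$, and write $B_\nu y_0=y'+z'$ with $y'\in\mathcal O_Y$ and $z'\in\mathcal O_Z$. Then

$$(z',z')=(B_\nu y_0,z')+o(1)=(y_0,z')_\nu+o(1)=o(1).$$

So $\mathcal O_Y$ is invariant under polynomials in the $B_\nu$ with bounded random coefficients. The symbols $b_{\nu\nu}$ are continuous functions of $[\zeta]$ and separate its values. The Stone–Weierstrass theorem therefore gives $(\psi^2(D)y,z)\to0$, and the assertion follows. ∎

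We next introduce wave packets. Fix a closed ball $K\subset\Omega$, a positive $t_0<\operatorname{dist}(K,\partial\Omega)$, and a smooth function $\theta$ supported in $K$ and equal to $1$ near a smaller closed ball $K_0$. Fix a small $\delta>0$ and put

$$\Lambda=\delta^{-2},\qquad\sigma=\frac1{4d},\qquad\Xi=([-4,-1]\cup[1,4])^d.$$

Let $\xi$ be uniformly distributed on $\Xi$. Constants denoted by $C$ or implied by $O(\cdot)$ are independent of $n$ and $\delta$. The notation $o(1)$ refers to $n\to\infty$ with $\delta$ fixed, and $\|\cdot\|_2$ is the norm in the variable $x$ only.

Let $\mathcal W$ be the set of real functions that vanish outside the unit ball and have $C^{m+4d}$-norm at most $1$. A *window* is a triple $(a,t,\chi)$ with $a\in K$, $0<t\le t_0$ and profile $\chi\in C\mathcal W$. Its packet is

$$g(\xi,x)=\chi\Big(\frac{x-a}t\Big)e^{\mathrm i\Lambda\xi\cdot(x-a)/t},\qquad u=\Big(\frac t{\mathrm i\Lambda}\Big)^mg.$$

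The top derivatives of $u$ satisfy

$$f^\mu:=D^\mu u=\xi^\mu g+O(\Lambda^{-1})\mathbf 1_{B(a,t)}.\tag{2.7}$$

Define the *loss* by

$$e(a,t,\chi)=t^{-d}\,\mathbb E\Big|\sum_\mu\int D^\mu(u-P_nu)\overline{f^\mu}\Big|,\qquad e(a,t)=\sup_{\chi\in\mathcal W}e(a,t,\chi).$$

A *regular family* is, for each large $n$, a finite family of windows $(a_l,t_l,\chi_l)$ such that $\max t_l\to0$ and the balls $B(a_l,t_l)$ overlap at most $C$ times. In particular $\sum t_l^d\le C$. The family is *good* if $e(a_l,t_l)<\delta$ for all $l$.

Given a regular family, let $\epsilon_l$ be independent symmetric signs, independent of $\xi$. The field $f=\sum\epsilon_lf_l$ is oscillating and represents $u=\sum\epsilon_lu_l$. By Khintchine's inequality, the projection $y\mapsto\sum\epsilon_l\mathbb E(\epsilon_ly\mid\xi)$ is bounded on $L^p$ and $L^q$, and it fixes $D^\mu P_nu$. So we may choose the decomposition of Lemma 2.2(ii) in the form

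$$y=\sum\epsilon_ly_l(\xi,x),\qquad z=\sum\epsilon_lz_l(\xi,x),\qquad f_l=y_l+z_l.$$

Khintchine's inequality also shows that these fields stay in $\mathcal Y$ and $\mathcal Z$ when we:

- replace the signs by another sequence of independent signs;
- replace $\xi$ by a random point of $\Xi$ with bounded density, independent of the signs;
- multiply the terms by uniformly bounded scalars, which may depend on $l$, $n$ and the random frequencies.

Consider also a second regular family with the same balls and with profiles $\chi_l'$, and mark its objects by primes. Let $\xi'$ be a fixed translate of $\xi$. Choosing the scalars to be suitable phases in (2.3), we obtain

$$\mathbb E\,\mathbf 1_{\{\xi'\in\Xi\}}\sum_l\Big|\int z_l^\mu(\xi)\overline{y_l'^{\mu}(\xi')}\Big|\to0.\tag{2.8}$$

In the same way, pair $z^\mu-D^\mu(u-P_nu)$, which tends to zero in $L^p$, with a sum of the $\epsilon_lf_l^\mu$ multiplied by phases. Together with (2.8), this gives

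$$\sum_l\big|\,\mathbb E\|z_l\|_2^2-t_l^d\,e(a_l,t_l,\chi_l)\big|\to0.\tag{2.9}$$

For a good family, therefore,

$$\mathbb E\|z_l\|_2^2\le C\delta t_l^d+\Delta_l,\qquad\Delta_l\ge0,\quad\sum_l\Delta_l\to0.\tag{2.10}$$

The next lemma shows that averaging the demodulated errors over the frequency gains a power of $\delta$.

**Lemma 2.4.** *For a good family, any profiles $\chi_l'\in C\mathcal W$ and any $\mu$,*

$$\sum_l\ \sup_{\|\lambda\|_\infty\le1}\big\|\mathbb E[\lambda(\xi)\,z_l^\mu\,\overline{g_l'}]\big\|_2^2\le C\delta^{1+\sigma}+o(1).$$

*Proof.* Put

$$A_l(\xi,\kappa)=\int z_l^\mu(\xi,a_l+t_ls)\,\chi_l'(s)\,e^{-\mathrm i(\Lambda\xi+\kappa)\cdot s}\,ds,\qquad Q(\kappa)=\sum_lt_l^d\,(\mathbb E|A_l|)^2.$$

By Plancherel's theorem it suffices to estimate $\int Q\,d\kappa$. Let $w=\delta^{-\sigma}$.

*The range $|\kappa|\le w^2$.* Fix $\kappa$ and put $\xi'=\xi+\kappa/\Lambda$. If $\xi'\in\Xi$, then (2.7) and $f_l'=y_l'+z_l'$ give

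$$t_l^d|A_l|\le\|z_l(\xi)\|_2\|z_l'(\xi')\|_2+\Big|\int z_l^\mu(\xi)\overline{y_l'^{\mu}(\xi')}\Big|+C\Lambda^{-1}t_l^{d/2}\|z_l(\xi)\|_2.$$

The event $\xi'\notin\Xi$ has probability at most $Cw^2/\Lambda\le C\delta$, and on it we use $t_l^d|A_l|\le Ct_l^{d/2}\|z_l\|_2$. Both families are good, so (2.8) and (2.10) yield

$$t_l^d\,\mathbb E|A_l|\le C\delta t_l^d+\Delta_l',\qquad\sum_l\Delta_l'\to0.$$

Let $U$ be the union of the balls for which $\Delta_l'>\delta t_l^d$. Then $|U|\to0$. These indices contribute at most $C\int_U\mathbb E|z|^2$ to $Q(\kappa)$, and this tends to zero because $z$ is bounded in $L^4$. Hence $\limsup Q(\kappa)\le C\delta^2$. Since $Q$ is bounded uniformly in $n$ and $\kappa$, Fatou's lemma gives

$$\limsup\int_{|\kappa|\le w^2}Q\le Cw^{2d}\delta^2=C\delta^{3/2}.$$

*The range $|\kappa|>w^2$.* In Lemma 2.3 take $0\le\psi\le1$, with $\psi=0$ when $|[\zeta]-[\xi]|\le2w/\Lambda$ and $\psi=1$ when $|[\zeta]-[\xi]|\ge3w/\Lambda$. This symbol is homogeneous of degree zero and vanishes for $|\zeta-\Lambda\xi|\le w$. By (2.7) and the smoothness of the profiles,

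$$\|\psi(D)f_l\|_2^2\le Ct_l^d(w^{-8d}+\Lambda^{-2})\le C\delta^2t_l^d.$$

Lemma 2.3 therefore gives $\mathbb E\sum\|\psi(D)z_l\|_2^2\le C\delta^2+o(1)$.

Let $\chi_l''$ be obtained from $\chi_l'$ by restricting its Fourier transform to $|\zeta|\le w$. Then $\|\chi_l'-\chi_l''\|_\infty\le Cw^{d/2-4d}=C\delta^{7/8}$. Define $A_l^0$ like $A_l$, using $(1-\psi(D))z_l^\mu$ and $\chi_l''$. Plancherel's theorem and (2.10) give

$$\sum_lt_l^d\,\mathbb E\int|A_l-A_l^0|^2d\kappa\le C\delta^2+o(1),\qquad\sum_lt_l^d\,\mathbb E\int|A_l^0|^2d\kappa\le C\delta+o(1).\tag{2.11}$$

Fix $\kappa$ and number the coordinates so that $|\kappa_1|\ge|\kappa|/\sqrt d$. If $A_l^0(\xi,\kappa)\ne0$, then $\Lambda\xi+\kappa$ lies within distance $w$ of a point $\zeta$ with $|[\zeta]-[\xi]|\le3w/\Lambda$. Each number $|\zeta_k/\xi_k|$ equals $|\zeta|/|\xi|+O(|\zeta|w/\Lambda)$. Since $d\ge2$, we may compare the first two coordinates:

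$$\big|\,|\Lambda+\kappa_1/\xi_1|-|\Lambda+\kappa_2/\xi_2|\,\big|\le Cw(1+|\kappa|/\Lambda).$$

For fixed $\xi_2$, this confines $1/\xi_1$ to two intervals of length at most $Cw(|\kappa|^{-1}+\Lambda^{-1})\le C\delta^\sigma$. So $A_l^0\ne0$ with probability at most $C\delta^\sigma$, and

$$(\mathbb E|A_l^0|)^2\le C\delta^\sigma\,\mathbb E|A_l^0|^2.$$

Together with (2.11), this completes the proof. ∎

The error $z_l$ need not be supported near its window. We now show that the errors nevertheless cannot concentrate.

**Lemma 2.5.** *Suppose that a good family satisfies*

$$\sum_l\chi_l\Big(\frac{x-a_l}{t_l}\Big)^2=\theta(x)^2.\tag{2.12}$$

*Then $G_\mu=\sum_l\mathbb E|z_l^\mu|^2$ satisfies $\|G_\mu\|_2^2\le C\delta^{1+\sigma}+o(1)$ for every $\mu$.*

*Proof.* Put $F_\mu=\sum_l\mathbb E|f_l^\mu|^2$ and $H_\mu=\operatorname{Re}\sum_l\mathbb E\,z_l^\mu\overline{f_l^\mu}$. By (2.7) and (2.12),

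$$F_\mu=\theta^2\,\mathbb E\xi^{2\mu}+O(\Lambda^{-1}).$$

Bounded overlap, (2.7) and Lemma 2.4 give $\|H_\mu\|_2^2\le C\delta^{1+\sigma}+o(1)$. We also have

$$\mathbb E|y^\mu|^2=F_\mu-2H_\mu+G_\mu,\qquad\operatorname{Re}\mathbb E\,y^\mu\overline{z^\mu}=H_\mu-G_\mu.$$

Apply (2.5) to $y$, $\bar y$ and an independent copy of the pair $(y,\bar z)$. This gives

$$\sum_\mu\int(F_\mu-2H_\mu+G_\mu)(H_\mu-G_\mu)\to0.$$

By (2.3), $\int\theta^2(H_\mu-G_\mu)\to0$. By (2.10), $\int|H_\mu-G_\mu|\le C+o(1)$. Hence

$$\sum_\mu\int(G_\mu-2H_\mu)(G_\mu-H_\mu)\le C\Lambda^{-1}+o(1).$$

Since $(G-2H)(G-H)\ge\frac12G^2-\frac52H^2$, the lemma follows. ∎

Fix a smooth $\phi$ with $0\le\phi\le1$, supported in the unit ball and equal to $1$ on $B(0,2/3)$.

**Lemma 2.6.** *If $\delta$ is small, there is a regular family $(a_l,t_l,\chi_l)_{l\in J}$ with*

$$\sum_{l\in J}t_l^d\ge1/C,\qquad e(a_l,t_l,\chi_l)\ge\delta/2,\tag{2.13}$$

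*such that the windows*

$$\big(a_l,\tfrac32t_l,\tfrac12\chi_l(\tfrac32\,\cdot)\big),\qquad\big(a_l,\tfrac32t_l,\tfrac12\phi\big)\qquad(l\in J)\tag{2.14}$$

*all belong to one good family satisfying (2.12).*

*Proof.* Fix $n$, $a$ and a nonzero $\chi\in\mathcal W$. As $t\to0$, the normalized packets $t^{-d/p}u$ tend weakly to zero in $E$. Since $P_n$ has finite rank, $\|P_nu\|=o(t^{d/p})$. By (2.7), $\liminf_{t\to0}e(a,t)\ge1/C>\delta$ when $\delta$ is small.

On the other hand, for fixed $t_1>0$ the packets with $t\ge t_1$ form a relatively compact subset of $E$. So $e(a,t)\to0$ as $n\to\infty$, uniformly for $a\in K$ and $t_1\le t\le t_0$.

It follows that the function

$$\tau(x)=\sup\{t-|x-a|/10:\ e(a,t)\ge\delta\},\qquad x\in K,$$

is positive and $\frac1{10}$-Lipschitz, and that $\max\tau\to0$. By definition, $e(x,t)<\delta$ whenever $\tau(x)<t\le t_0$.

For each $x\in K_0$ choose $(a,t)$ with $e(a,t)\ge\delta$ and $t-|x-a|/10>\frac34\tau(x)$. Then $|x-a|<10t$, and

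$$t\le\tau(a)\le\tau(x)+|x-a|/10<t+\tfrac14\tau(x)<\tfrac43t.$$

In particular $e(a,\frac32t)<\delta$. Vitali's covering lemma provides finitely many disjoint balls $B(a_l,10t_l)$, $l\in J$, with $\sum t_l^d\ge1/C$. Choose $\chi_l\in\mathcal W$ satisfying (2.13).

Let $V(x)$ be the sum of the squared profiles of the windows (2.14), rescaled as in (2.12). Then $0\le V\le\frac12$, and $|D^\beta V|\le C\tau^{-|\beta|}$ on $K$ for $|\beta|\le m+4d$. For large $n$ we have $\theta=1$ on the support of $V$.

Choose a maximal set of points $x_k\in K$ for which the balls $B(x_k,\tau(x_k)/4)$ are disjoint. By the Lipschitz bound on $\tau$, the balls $B(x_k,\tau(x_k))$ cover $K$. Two intersecting balls $B(x_k,2\tau(x_k))$ have radii in ratio at most $3/2$, so these balls have bounded overlap. Put $\phi_k(x)=\phi\big((x-x_k)/(2\tau(x_k))\big)$. The functions

$$\theta\,\sqrt{1-V}\;\phi_k\Big(\sum_{k'}\phi_{k'}^2\Big)^{-1/2},$$

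taken to be zero outside $K$, define windows with centres $x_k$, radii $2\tau(x_k)$ and profiles in $C\mathcal W$. Their squares add up to $\theta^2-V$. Adjoining these windows to (2.14) gives the required good family. ∎

**Theorem 2.7.** *Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, $d\ge2$, $m\ge1$, $1<p<\infty$ and $p\ne2$. There is $\eta=\eta(\Omega,m,p)>0$ such that every projection scheme in $W^{m,p}(\Omega)$, with the norm (1.1), satisfies*

$$\liminf_{n\to\infty}\|P_n\|\ge1+\eta.$$

*Proof.* Suppose not, and fix a dense sequence in $E$. For each $n$ there is a finite-rank projection of norm less than $1+1/n$ that moves the first $n$ terms of this sequence by less than $1/n$. These projections satisfy (H).

Take the families of Lemma 2.6. For $l\in J$, mark the objects of the two windows (2.14) by subscripts $1l$ and $2l$, using the decomposition of the whole good family. Mark those of $(a_l,t_l,\chi_l)$ by $3l$.

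Let $\xi_3$ be uniform on $\Xi$; from here on, subscripts of $\xi$ label random vectors. The set $\Xi\cap(\frac32\xi_3-\Xi)$ has volume at least $1$, as one checks in each coordinate. Given $\xi_3$, let $\xi_1$ be uniform on this set, and put $\xi_2=\frac32\xi_3-\xi_1$. The pair $(\xi_1,\xi_2)$ has a bounded joint density, and each of $\xi_1,\xi_2$ has a bounded conditional density given $\xi_3$.

Evaluate the objects with subscript $kl$ at $\xi_k$. Then $4g_{1l}g_{2l}=g_{3l}$. Fix $\mu$, omit it from superscripts of functions, and put $\lambda=4\xi_3^\mu/(\xi_1^\mu\xi_2^\mu)$. By (2.7),

$$\lambda f_{1l}f_{2l}=f_{3l}+O(\Lambda^{-1})\mathbf 1_{B(a_l,t_l)}.$$

Let $\epsilon_l,\epsilon_l'$ be independent signs. Apply (2.4) to the fields $\sum\epsilon_l\lambda y_{1l}$, $\sum\epsilon_l'y_{2l}$ and $\sum\epsilon_l\epsilon_l'\overline{z_{3l}}$. This gives

$$\mathbb E\sum_l\int\lambda\,(f_{1l}-z_{1l})(f_{2l}-z_{2l})\overline{z_{3l}}\to0.$$

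Put $Z_\mu^2=\mathbb E\sum_l\|z_{3l}\|_2^2$. By (2.8), $\mathbb E\sum_l\int f_{3l}\overline{z_{3l}}=Z_\mu^2+o(1)$. Therefore

$$Z_\mu^2=\mathbb E\sum_l\int\lambda\,(f_{1l}z_{2l}+f_{2l}z_{1l}-z_{1l}z_{2l})\overline{z_{3l}}+O(Z_\mu/\Lambda)+o(1).\tag{2.15}$$

The function $z_{3l}$ depends on the frequencies only through $\xi_3$, so we may condition the other factor on $\xi_3$. Since the profiles are real,

$$g_{1l}(\xi_1,x)=e^{\mathrm i\Lambda\xi_3\cdot(x-a_l)/t_l}\,\overline{g_{1l}(\xi_2,x)}.$$

Apply Lemma 2.4, taking for each window in (2.14) the profile of its partner as $\chi'$. The bounded conditional density of $\xi_2$ is absorbed in the supremum in that lemma. With (2.7) we obtain, uniformly in $\xi_3$,

$$\sum_l\big\|\mathbb E(\lambda f_{1l}z_{2l}\mid\xi_3)\big\|_2^2\le C\delta^{1+\sigma}+o(1).$$

The same estimate holds with $1$ and $2$ interchanged. The bounded joint density and Lemma 2.5 give

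$$\mathbb E\sum_l\|\lambda z_{1l}z_{2l}\|_2^2\le C\int G_\mu^2\le C\delta^{1+\sigma}+o(1).$$

The Cauchy–Schwarz inequality in (2.15) now yields $\limsup Z_\mu^2\le C\delta^{1+\sigma}$.

However, (2.9) and (2.13) give $\liminf\sum_\mu Z_\mu^2\ge\delta/C$. The constants do not depend on $\delta$, so a sufficiently small $\delta$ gives a contradiction. ∎

**Corollary 2.8.** *A space $W^{m,p}(\Omega)$ as in Definition 1.3 has the metric $\pi$-property if and only if $p=2$ or $d=1$. In all other cases:*

*(i) every Schauder basis and every finite-dimensional decomposition has constant at least $1+\eta$, so none is monotone;*

*(ii) if $E_n$ are finite-dimensional subspaces with $\operatorname{dist}(x,E_n)\to0$ for all $x$, then for large $n$ every retraction onto $E_n$, linear or not, has Lipschitz constant at least $1+\eta/2$.*

*Proof.* For $p=2$ use orthogonal projections. For $d=1$, divide the interval $\Omega$ into $2^n$ equal parts. Let $(P_nu)^{(m)}$ be the mean of $u^{(m)}$ on each part, and let the lower derivatives of $P_nu$ and $u$ agree at the left endpoint. Then $(u-P_nu)^{(m-1)}$ vanishes at all nodes, so $\|u-P_nu\|_{W^{m-1,p}}\le C2^{-n}\|u\|$. Averaging is contractive on $L^p$, so this scheme is almost contractive.

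The converse and (i) follow from Theorem 2.7. For (ii), we use Lindenstrauss's theorem [2, Chapter 7]: a Lipschitz retraction onto a finite-dimensional subspace can be replaced by a linear projection whose norm is at most the Lipschitz constant. Uniformly bounded projections onto a subsequence of the $E_n$ form a scheme, so Theorem 2.7 applies. ∎

We now return to the Galerkin equations.

**Theorem 2.9.** *Let $E$ be as in Theorem 2.7, let $\{P_n\}$ be any projection scheme, and let $0\le\alpha_n\to0$. Take $N=1$ in (1.2).*

*(i) There is a continuously differentiable strict contraction $T$ with fixed point $0$ such that, for large $n$, (1.2) has a solution $z_n\ne0$ besides the solution $0$, and $\|z_n\|\to\infty$. If $p>2$, then $T'$ is Lipschitz.*

*(ii) For each large $n$ there is an affine strict contraction, depending on $n$, for which (1.2) has no solution.*

*Proof.* Put $L=(1+\eta/2)^{-1}$, choose $\varepsilon>0$ with $L<1-3\varepsilon$, and let $M=3/\varepsilon$. For $n\ge n_0$ we have $L\|P_n\|>1+\alpha_n$. So there are $x_n\in E$ and $z_n\in E_n$ with

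$$P_nx_n=(1+\alpha_n)z_n,\qquad\|z_n\|=M^n,\qquad\|x_n\|\le LM^n.$$

(i) Choose a smooth real function $h$, equal to $1$ on $[0,\varepsilon]$ and to $0$ on $[1-\varepsilon,\infty)$, with $|h'|\le(1-3\varepsilon)^{-1}$. Put

$$Tx=\sum_{n\ge n_0}h(M^{-n}\|x-z_n\|)\,x_n.$$

The terms are supported in the disjoint shells $\varepsilon M^n\le\|x\|\le2M^n$. Hence $T$ is $C^1$, $\|T'\|\le L/(1-3\varepsilon)<1$ and $T0=0$. Since $Tz_n=x_n$, the point $z_n$ solves (1.2). For $p>2$ the derivative of the norm is Lipschitz on $\{\|x\|\ge\varepsilon\}$, so $T'$ is Lipschitz.

(ii) Take $Tx=z_n+M^{-2n}\langle x,j(z_n)\rangle x_n$, whose Lipschitz constant is at most $L$. Applying $j(z_n)$ to (1.2) would give $M^{2n}=0$. ∎

In (i), the fixed point lies in every $E_n$, so the failure is not caused by poor approximation of the solution. It disappears if idempotence is given up.

The space $W^{m,p}(\Omega)$ is isomorphic to a complemented subspace of $W^{m,p}(\mathbb R^d)\cong L^p$, so it has Grothendieck's approximation property. A separable reflexive space with that property has finite-rank operators $S_n$ with $\|S_n\|\le1$ and $S_nx\to x$ for all $x$ [7]. For such operators the following holds, by a standard argument that we include for completeness.

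**Proposition 2.10.** *Replace $P_n$ by $S_n$ and $E_n$ by $S_nE$ in (1.2), and let $0<\alpha_n\to0$. Then the equation has exactly one solution $z_n$. If $\|S_ny-y\|=o(\alpha_n)$ for each $y\in\mathcal F$, then $z_n$ converges to a point of $\mathcal F$.*

*Proof.* By strict convexity, $T=N^{-1}\sum T_i$ has fixed point set $\mathcal F$. The equation reads $z=(1-b_n)S_nTz$, where $b_n=\alpha_n/(N+\alpha_n)$, and Banach's contraction principle applies.

By Reich's theorem [14], the solutions of $x_t=(1-t)Tx_t$ converge to some $x_*\in\mathcal F$ as $t\downarrow0$. Pairing the equation for $z_n-x_*$ with $j(z_n-x_*)$ and dividing by $b_n$ gives

$$\|z_n-x_*\|^2\le\langle x_*,j(x_*-z_n)\rangle+o(1)\|z_n-x_*\|.\tag{2.16}$$

Thus $z_n$ is bounded. For fixed $t$ we then have $\|Tx_t-z_n\|\le\|x_t-z_n\|+o(1)$, because $S_nTx_t\to Tx_t$. The identity

$$x_t-z_n=(1-t)(Tx_t-z_n)+t(x_t-z_n)-tx_t$$

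now gives $\limsup_n\langle x_t,j(x_t-z_n)\rangle\le0$. Let $t\downarrow0$, using the uniform continuity of $j$ on bounded sets. Then (2.16) yields $z_n\to x_*$. ∎

**Remark.** If $m=1$ and $p$ is not an even integer, Theorem 2.7 also holds for the norm $(\int|u|^p+|\nabla u|^p)^{1/p}$, where $|\nabla u|$ is the Euclidean length. Only Lemmas 2.1 and 2.2 use the form of the norm.

With $\varphi(v)=|v|^{p-2}v$ and $(Y,Z)$ a limit in distribution of $(\nabla v,\nabla h)$, their proofs show that $\mathbb E\,\varphi(s+Y)\cdot Z$ is independent of $s\in\mathbb R^d$. The Fourier transform of $|v|^p$ is a nonzero multiple of $|\zeta|^{-d-p}$ away from the origin, so $\mathbb E\,e^{\mathrm i\zeta\cdot Y}\zeta\cdot Z=0$ for all $\zeta$. Hence $\mathbb E(\omega\cdot Z\mid\omega\cdot Y)=0$ for every unit vector $\omega$. This contains (2.6). Averaging over $\omega$ also gives $\mathbb E\,\varphi(Y)\cdot Z=0$, which is what Lemma 2.2(ii) requires. We make no claim for this second norm when $p$ is even.

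## References

[1] T. Ando, *Contractive projections in $L_p$ spaces,* Pacific J. Math. **17** (1966), 391–405.

[2] Y. Benyamini and J. Lindenstrauss, Geometric Nonlinear Functional Analysis, Vol. 1, Amer. Math. Soc., Providence, 2000.

[3] M. Blum, M. Luby and R. Rubinfeld, *Self-testing/correcting with applications to numerical problems,* J. Comput. System Sci. **47** (1993), 549–595.

[4] F.E. Browder and D.G. de Figueiredo, *J-monotone nonlinear operators in Banach spaces,* Indag. Math. **28** (1966), 412–420.

[5] Ng. Buong, *Projection regularization method for convex feasibility problems in Banach spaces,* Int. J. Math. Anal. **2** (2008), 1125–1133.

[6] Ng. Buong and T.M. Tuyen, *Regularization inertial proximal point algorithm for convex feasibility problems in Banach spaces,* Int. J. Math. Anal. **3** (2009), 549–561.

[7] P.G. Casazza, *Approximation properties,* in: Handbook of the Geometry of Banach Spaces, Vol. 1, North-Holland, 2001, 271–316.

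[8] Z. Ciesielski and J. Domsta, *Construction of an orthonormal basis in $C^m(I^d)$ and $W_p^m(I^d)$,* Studia Math. **41** (1972), 211–224.

[9] P. Enflo, *A Banach space with basis constant $>1$,* Ark. Mat. **11** (1973), 103–107.

[10] X. Fu, K. Guo and D. Li, *Extension of contractive projections,* arXiv preprint.

[11] R. Liu and J. Shen, *$\pi$-properties, uniformly convexity and uniform ball coverings properties,* arXiv:2607.12538.

[12] W.V. Petryshyn, *On the approximation-solvability of equations involving A-proper and pseudo-A-proper mappings,* Bull. Amer. Math. Soc. **81** (1975), 223–312.

[13] B. Randrianantoanina, *Norm one projections in Banach spaces,* Taiwanese J. Math. **5** (2001), 35–95.

[14] S. Reich, *Strong convergence theorems for resolvents of accretive operators in Banach spaces,* J. Math. Anal. Appl. **75** (1980), 287–292.

[15] M. Roginskaya and M. Wojciechowski, *Bounded approximation property for Sobolev spaces on simply-connected planar domain,* arXiv:1401.7131.

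[16] W. Rudin, *$L^p$-isometries and equimeasurability,* Indiana Univ. Math. J. **25** (1976), 215–228.

[17] L. Tartar, *H-measures, a new approach for studying homogenisation, oscillations and concentration effects in partial differential equations,* Proc. Roy. Soc. Edinburgh Sect. A **115** (1990), 193–230.

[18] M.M. Vainberg, Variational Method and Method of Monotone Operators in the Theory of Nonlinear Equations, Wiley, New York, 1973.
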